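# Depth–Distortion Limits of Envelope Detector Chains in Scalar Task-Based Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Envelope detectors allow a one-bit analog-to-digital converter (ADC) to switch at many input values. This work considers memoryless quantization of a scalar measurement by $k$ one-bit ADCs, each preceded by its own chain of at most $\delta$ ideal envelope detectors. For a Gaussian task observed in Gaussian noise, the least mean square error in excess of that of the unquantized estimator is shown to be, up to constant factors and for all $k,\delta\ge1$,
$$\min\Big\{2^k,\ \big((k-\delta)_++\sqrt k\big)2^\delta\Big\}^{-2}.$$
The exact asymptotic constant is found when $k-\delta\gg\sqrt k$, and when $\delta-k+\frac12\log_2k\to\infty$. The least depth that comes within a factor $1+\epsilon$ of the best $k$-bit quantizer is $k-\frac12\log_2k+O_\epsilon(1)$. The converse shows that the characterization by fully-symmetric threshold vectors given by Temprana Alonso, Shirani, Bernardo and Eldar can underestimate the excess distortion by a factor of order $k$. The results extend, with $k^{1-1/\alpha}$ in place of $\sqrt k$, to positive continuous densities with tails $\exp(-\Theta(|x|^\alpha))$, $\alpha>1$, when the regression function has a continuous derivative bounded between positive constants.

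## I. Introduction

An acquisition system with few comparators can improve its accuracy by processing the signal before conversion. In task-based quantization, this processing is chosen for the estimation of an unobserved variable. Linear front ends were studied in [4], and linear front ends with a fixed number of comparators in [5]. Polynomial operators and envelope detectors were analyzed for communication receivers in [2], [3], where the high-SNR capacity depends on the number of distinct ADC output words.

The closest work is that of Temprana Alonso, Shirani, Bernardo and Eldar [1], who brought these non-linear operators to task-based quantization. A chain of $\delta$ envelope detectors makes a comparator switch at up to $2^\delta$ points. For $k$ chains, Theorem 4 of [1] identifies the minimum distortion with that of a scalar quantizer with $\Gamma=\min(2^k,k2^\delta)$ thresholds, subject to a symmetry constraint. That expression lets the digital processor know which interval between thresholds contains the input. The processor receives only $k$ bits, however, and distant intervals may produce the same bits.

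This work determines the cost of avoiding such ambiguities, under the assumptions of Section II. The converse rests on a structural lemma: a chain that places many of its thresholds in the bulk of the distribution cannot also resolve a long stretch of the tails. Two constructions match the converse.

The constructions use several known ideas. Producing Gray code bits by repeated folding goes back to Smith [6]. Spreading thresholds over phase-shifted folding channels is used in folding ADCs [7], [8], and [3] balances transitions among polynomial channels with balanced Gray codes. Reading a register as a syndrome, so that it can be updated by flipping one of many bits, is the coset coding idea of [9].

*Notation:* Logarithms are binary, $y_+=\max(y,0)$, and $\oplus$ is addition modulo two. Lebesgue measure is written $|\cdot|$. The positive constants $c,C$ depend only on the source unless they carry subscripts, and may change from line to line. Identities between binary functions are understood almost everywhere.

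## II. Problem Formulation

We use the model of [1, Section IV-D], writing $k$ for the number $n_q$ of ADCs.

**Task and Measurement:** The pairs $(S,X)\in\mathbb R^2$ are independent and identically distributed over time, with $\mathbb E S^2<\infty$. Two assumptions hold throughout.

1. $X$ has a continuous density $f$ with $ce^{-C|x|^\alpha}\le f(x)\le Ce^{-c|x|^\alpha}$ for some $\alpha>1$.
2. The regression function $\psi(x)=\mathbb E(S\mid X=x)$ is continuously differentiable, with $c\le\psi'\le C$.

Define
$$\beta=1-\frac1\alpha,\qquad p=f\cdot(\psi')^2,\qquad K=\frac1{12}\Big(\int p^{1/3}\Big)^3 .$$

**Analog Processing Functions:** A chain of depth $s$ computes
$$A(x)=\big|\cdots\big||x-b_1|-b_2\big|\cdots-b_s\big|,$$
with arbitrary real offsets. The chain of depth zero is $A(x)=x$.

**ADC Module:** Each ADC outputs $B(x)=\mathbb 1(A(x)>t)$, with its own chain and threshold. We call $B$ a *track*. Its *switches* are the points where its value changes, and its *gaps* are the intervals between consecutive switches.

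**System Objective:** The distortion is the square error, and the digital processing function $g$ is unrestricted. Since the front end is memoryless, the minimum distortion at every blocklength is $\mathbb E(S-\psi(X))^2+D(k,\delta)$. Here the minimum *excess distortion* is
$$D(k,\delta)=\inf\ \mathbb E\big(\psi(X)-g(B_1(X),\dots,B_k(X))\big)^2,$$
with the infimum over $g$ and over tracks of depth at most $\delta$.

A track is *regular* if $t$ is not the value of $A$ at a corner. Only finitely many $t$ are excluded, and for fixed $g$ the distortion is continuous in the thresholds. The infimum may therefore be taken over regular tracks.

**Benchmark:** We use the high-resolution theorem [10], [11, Theorem 6.2]. If $Y$ has density $f_Y$ and a finite moment of some order above two, then $N^2$ times its least $N$-level mean square quantization error tends to $\frac1{12}(\int f_Y^{1/3})^3$.

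For an interval $I$, let $\mathcal E_I(N)$ be the infimum of $\mathbb E[\operatorname{dist}(\psi(X),\mathcal C)^2;X\in I]$ over sets $\mathcal C$ of at most $N$ points. Applying the theorem to $\psi(X)$ conditioned on $X\in I$ gives
$$N^2\mathcal E_I(N)\to\frac1{12}\Big(\int_Ip^{1/3}\Big)^3. \tag{1}$$
In particular, the best unconstrained $k$-bit quantizer has excess distortion $\mathcal E_{\mathbb R}(2^k)\sim K4^{-k}$.

## III. An Illustrative Gaussian Example

This section provides intuition only. As in [1, Section III], let $S\sim\mathcal N(0,1)$ be observed in independent Gaussian noise of variance $\sigma^2$. Then $\alpha=2$, $\beta=\frac12$ and $K=\frac{\sqrt3\,\pi}{2(1+\sigma^2)}$.

*1) Scenario 1. Classical Folding:* Chains of depths $0,1,\dots,k-1$ produce the Gray code of a uniform $k$-bit quantizer. Its range must grow like $\sqrt k$, and its least excess distortion is of order $k4^{-k}$ [12].

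*2) Scenario 2. Partial Folds:* A detector need not double the number of switches. For example, the track $\mathbb 1(|||x|-3|-3|>1)$ switches at $\pm1,\pm5,\pm7$. Partial folds allow different patterns in different regions, so a converse must cover more than fully-symmetric threshold vectors.

*3) Scenario 3. Resolving the Tails:* An excess distortion below $4^{-\delta}$ requires about $\delta-O(x^2)$ tracks to switch near the point $x$. A track that keeps switching throughout $[-x,x]$ turns out to have only $O(2^\delta/x)$ switches in the bulk. Thus about $\delta$ tracks must serve the tails, and together they supply only about $\sum_{i\le\delta}2^\delta/\sqrt i\approx 2\sqrt\delta\,2^\delta$ switches to the bulk, up to a constant factor. Only the other $k-\delta$ tracks can be used there in full.

## IV. Fundamental Performance Limits with Envelope Detectors

### A. Minimum Achievable Distortion

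**Theorem 1.** *Under the assumptions of Section II, let*
$$\Gamma^*=\min\big\{2^k,\ \big((k-\delta)_++k^\beta\big)2^\delta\big\}.$$

*(i) For all $k,\delta\ge1$, we have $c\le(\Gamma^*)^2D(k,\delta)\le C$.*

*(ii) If $\delta\ge1$, $k\to\infty$ and $(k-\delta)/k^\beta\to\infty$, then $D(k,\delta)\sim K(k-\delta)^{-2}4^{-\delta}$.*

*(iii) If $k\to\infty$ and $\delta-k+\beta\log k\to\infty$, then $D(k,\delta)\sim K4^{-k}$.*

*(iv) For each $\epsilon>0$ and all large $k$, the least $\delta$ with $D(k,\delta)\le(1+\epsilon)\mathcal E_{\mathbb R}(2^k)$ is $k-\beta\log k+O_\epsilon(1)$.*

The theorem follows from the three propositions below. They are combined in Appendix E.

### B. The Number of Usable Thresholds

**Lemma 1.** *Suppose a regular track of depth at most $\delta$ has $\eta2^\delta$ switches in a bounded interval $I$, where $\eta\ge2^{-a}$ and $a\ge1$. After discarding at most $\delta2^{5000a^2}$ gaps, its remaining gaps on the whole real line have total length at most $3|I|/\eta$.*

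The hypothesis forces all but $O(a)$ folds to nearly double the number of switches. We show that a run of such folds spreads the copies of any gap evenly among the switches. Hence every frequently copied gap has a proportional share of its copies in $I$. The proof is in Appendix A.

**Proposition 1.** *Fix an integer $L\ge1$ and $\epsilon>0$, and let $1\le\delta<k$. If $k$ regular tracks of depth at most $\delta$ achieve excess distortion at most $4^{-\delta}$, then their total number of switches in $[-L,L]$ is at most*
$$\big((1+\epsilon)(k-\delta)+C_{L,\epsilon}\,k^\beta\big)2^\delta .$$

The proof, in Appendix B, makes Scenario 3 precise by applying Lemma 1 at every dyadic distance from the origin.

### C. Shallow Chains

**Proposition 2.** *If $\delta\ge1$, $k\to\infty$ and $(k-\delta)/\log k\to\infty$, then*
$$D(k,\delta)\le(1+o(1))\,K(k-\delta)^{-2}4^{-\delta}.$$

A truncated Gray code locates the input on a coarse grid. The remaining tracks subdivide the grid cells according to $p^{1/3}$. The proof is in Appendix C.

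### D. Deep Chains

**Proposition 3.** *For each $\epsilon>0$ there is $C_\epsilon$ such that $D(k,\delta)\le(1+\epsilon)K4^{-k}$ whenever $k\ge C_\epsilon$ and $\delta\ge k-\beta\log k+C_\epsilon$.*

At the smallest such depth, no chain can supply a constant fraction of the required $2^k$ thresholds, yet almost all $2^k$ output words must be used. We add a common square wave to a constant fraction of the binary digits of the input, and shift its phase locally in each of these tracks. About $\log k$ further tracks carry parity checks. The resulting syndrome identifies both the region of the input and its position between two switches of the square wave. The proof is in Appendix D.

## V. Comparison with the Fully-Symmetric Characterization

Suppose $k2^\delta\le2^k$. The expression in [1, Theorem 4] then minimizes over scalar quantizers whose thresholds split into $k$ fully-symmetric vectors of length $2^\delta$. Write $D_{\rm sym}$ for its excess distortion.

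**Corollary 1.** *As $k\to\infty$, the following hold.*

- *If $\delta=\lfloor\theta k\rfloor$ with fixed $0<\theta<1$, then $D/D_{\rm sym}\ge(1-\theta)^{-2}-o(1)$.*
- *If $\delta=\lfloor k-\log k\rfloor$, then $D/D_{\rm sym}\ge ck^{2/\alpha}$.*

Arithmetic progressions are fully symmetric, which gives $D_{\rm sym}\le(1+o(1))K/(k2^\delta)^2$. The details are in Appendix E. Consequently, [1, Theorem 4] does not hold as stated, even for the Gaussian example. In that example, at $\delta=\lfloor k-\log k\rfloor$, it predicts excess distortion $O(4^{-k})$, whereas the true order is $k4^{-k}$.

## VI. Conclusions

For the scalar sources of Section II, the minimum excess distortion with envelope detector chains was determined up to constant factors for every depth and number of ADCs. The asymptotic constant was found for shallow and for deep chains, and remains undetermined between these regimes. The results assume ideal components, and they constrain the depth of each chain rather than the total number of detectors.

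## Appendix A. Proof of Lemma 1

*Step 1: Unfolding the chain.* A track of depth zero has no gaps, so let the depth be $s\ge1$. A detector with $j\ge2$ and $b_j\le0$ only shifts its nonnegative input, and can be absorbed into the next offset or into $t$. We may thus assume $b_j>0$ for $j\ge2$.

For $1\le j\le s$, let $T_j$ be the set of $y\ge0$ that detectors $j+1,\dots,s$ map to $t$. The output of detector $j$ vanishes at some corner of $A$, so regularity gives $0\notin T_j$. We have $T_s=\{t\}$ and
$$T_{j-1}=(b_j+T_j)\cup\big(b_j-(T_j\cap(0,b_j))\big),\qquad j\ge2 .$$
The switch set is $(b_1+T_1)\cup(b_1-T_1)$.

Up to translation, the switch set is therefore built from one point in $s$ steps. At time $\tau$ there are $M_\tau$ points. Step $\tau$ attaches, on the left, a mirror image of all but the $d_\tau$ rightmost points. Thus
$$M_0=1,\qquad M_{\tau+1}=2M_\tau-d_\tau,\qquad M:=M_s\ge2^{\delta-a}.$$

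Call step $\tau$ *good* if $d_\tau\le M_\tau/80$, and *bad* otherwise. If there are $b$ bad steps, then $M\le2^\delta e^{-b/160}$. Hence $b\le111a$.

The *rank* of a gap is the number of points to its right. Step $\tau$ acts on gaps as follows.

- Existing gaps keep their ranks and lengths.
- Each gap of rank $i>d_\tau$ acquires a copy of the same length, with rank $2M_\tau-i$.
- If $d_\tau<M_\tau$, one new gap of rank $M_\tau$ appears.

A *family* consists of a new gap and all its descendants under copying. There are at most $\delta$ families, and they partition the gaps.

*Step 2: A recursion for the discrepancy.* Mark some gaps at some time, together with all their later descendants. Let $F(y)$ count the marked gaps of rank at most $y$. From the time of marking on, there are $n_\tau=F(M_\tau)$ marked gaps at time $\tau$, and
$$F(M_\tau+y)=2n_\tau-F(M_\tau-y),\qquad n_{\tau+1}=2n_\tau-F(d_\tau), \tag{2}$$
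where the first identity holds for non-integer $y\in(0,M_\tau-d_\tau)$. Put
$$\mu_\tau=\frac{n_\tau}{M_\tau},\qquad e_\tau=\sup_{0\le y\le M_\tau}|F(y)-\mu_\tau y| .$$
By (2) and right-continuity, $|F(y)-\mu_\tau y|\le e_\tau$ on all of $[0,M_{\tau+1}]$. Also $|\mu_{\tau+1}-\mu_\tau|M_{\tau+1}=|F(d_\tau)-\mu_\tau d_\tau|$. Therefore
$$e_{\tau+1}\le e_\tau+|F(d_\tau)-\mu_\tau d_\tau| .$$

Suppose step $\tau$ is good and the marking took place by time $\tau-2$. Then $d_\tau\le M_{\tau-2}/20$, and
$$|\mu_\tau-\mu_{\tau-2}|M_{\tau-2}=|F(M_{\tau-2})-\mu_\tau M_{\tau-2}|\le e_\tau .$$
It follows that $|F(d_\tau)-\mu_\tau d_\tau|\le e_{\tau-2}+e_\tau/20$, and so
$$e_{\tau+1}\le\tfrac{21}{20}e_\tau+e_{\tau-2}. \tag{3}$$

*Step 3: Growth forces even spreading.* Mark a single gap at the start of a run of consecutive good steps. We claim that at the end of the run
$$e\le2n^{7/8}. \tag{4}$$
This is clear if the gap is never copied. Otherwise, number the steps so that it is first copied at step $0$.

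For $\tau\le2$ we have $e_\tau\le n_\tau\le2^\tau\le2(3/2)^\tau$. Since $\frac{21}{20}\cdot\frac94+1\le\frac{27}8$, induction with (3) gives $e_\tau\le2(3/2)^\tau$ throughout the run.

A copy made at step $\tau$ has rank above $M_\tau$, so it is itself copied at steps $\tau+1$ and $\tau+2$, as long as these are good. The numbers of copies made at successive steps thus dominate the Fibonacci numbers $1,1,2,3,\dots$. This gives $n_\tau\ge(8/5)^\tau$. Now (4) follows from $(8/5)^{7/8}>3/2$.

If a family grows from $n$ to $n'$ gaps during a good run, apply (4) to each of its $n$ initial gaps. The triangle inequality and concavity show that its discrepancy $e'$ at the end of the run satisfies
$$e'/n'\le2(n/n')^{1/8}. \tag{5}$$

*Step 4: Large families.* Discard all families with at most $2^{5000a^2}$ gaps, and consider a remaining family. After its creation there are at most $111a$ bad steps, each at most doubling its size. There are also at most $112a$ maximal good runs. Since $111a+112a\cdot40a<5000a^2$, some run multiplies its size by at least $2^{40a}$. At the end $\tau$ of that run, (5) gives $e_\tau/n_\tau\le2^{1-5a}$.

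Fix $\mu=\mu_\tau$ and $G(y)=F(y)-\mu y$. The oscillation of $G$ on $[0,M_\tau]$ is at most $2e_\tau$. By (2), each later step extends the graph of $G$ by a point reflection through its endpoint. This at most doubles the oscillation. Moreover, $2^{s-\tau}\le2^aM/M_\tau$ because $M_\tau\le2^\tau$.

Let $N=\eta2^\delta\ge2^{-a}M$. The oscillation of $G$ on $[0,M]$ is then at most
$$2^{a+1}e_\tau M/M_\tau\le2^{2-4a}\mu M\le\mu N/2 .$$

The gaps between the $N$ switches in $I$ are those with ranks in an open interval of length $N$. The family therefore has at least $\mu N/2$ gaps inside $I$. In total it has at most $\mu M+\mu N/2\le\frac32\mu2^\delta$ gaps. All of them have the same length, so at least a fraction $\eta/3$ of the family's total length lies in $I$. Summing over the remaining families proves the lemma. ∎

## Appendix B. Proof of Proposition 1

Let track $i$ have $\eta_i2^\delta$ switches in $[-L,L]$, so that $\eta_i\le1$. Put $a=\lceil(\log k)/\alpha\rceil$ and $\mathcal I=\{i:\eta_i\ge2^{-a}\}$. Tracks outside $\mathcal I$ contribute at most $k2^{-a}\le k^\beta$ to $\sum_i\eta_i$.

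Let $Q=k2^{5000a^2}+2$, so that $\log Q\le C\log^2k$. Partition the line into cells with endpoints in $Q^{-1}\mathbb Z$. Let $V_i$ be the union of the cells on which track $i$ is not constant.

For $i\in\mathcal I$, apply Lemma 1. The discarded gaps and the two unbounded intervals number at most $Q$. Each of them meets $V_i$ only within distance $1/Q$ of its endpoints. Thus
$$|V_i|\le6L/\eta_i+2\le8L/\eta_i. \tag{6}$$

Let $R\ge1$ be an integer, and consider a cell in $[-R,R]$ on which $m$ tracks are constant. The reconstruction takes at most $2^{k-m}$ values there. On an interval of length $l$, the integral of the squared distance to a set of $n$ points is at least $l^3/(12n^2)$. Changing variables by $\psi$, the contribution of this one cell gives
$$4^{-\delta}\ge ce^{-CR^\alpha}Q^{-3}4^{m-k}.$$
Hence $m\le k-\delta+C(R^\alpha+\log^2k)$.

Average this bound over the cells in $[-R,R]$, with $R=8L2^j$, and use (6). With $\chi_j(\eta)=(1-2^{-j-1}/\eta)_+$, we obtain, for every integer $j\ge1$,
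$$\sum_{i\in\mathcal I}\chi_j(\eta_i)\le k-\delta+C_L2^{\alpha j}+C\log^2k. \tag{7}$$

Choose an integer $j_0\ge1$ with $5\cdot2^{-j_0}\le\epsilon$. For $2^{-a}\le\eta\le1$,
$$\eta\le(1+2^{-j_0})\chi_{j_0}(\eta)+\sum_{j_0<j\le a}2^{2-j}\chi_j(\eta). \tag{8}$$
Indeed, on $[2^{-j_0},1]$ the first term is concave and is at least $\eta$ at both endpoints. On $[2^{-j},2^{1-j})$ with $j>j_0$, the $j$th term suffices because $\chi_j\ge\frac12$.

The coefficients in (8) sum to at most $1+\epsilon$. Combining (7) and (8) gives
$$\sum_{i\in\mathcal I}\eta_i\le(1+\epsilon)(k-\delta)+C_{L,\epsilon}\Big(\log^2k+\sum_{j=1}^a2^{(\alpha-1)j}\Big).$$
The last parenthesis is at most $Ck^\beta$, since $\alpha>1$ and $2^a\le2k^{1/\alpha}$. ∎

## Appendix C. Proof of Proposition 2

We first collect tools for both constructions. The *cost* of a binary function on an interval is the least depth of a track that agrees there with the function or with its complement.

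**Lemma 2.**

*(a) Suppose $B(z-y)=B(z+y)$ for $0<y<l$, where $l\le b-z\le\infty$. Then the cost of $B$ on $(z-l,b)$ exceeds its cost on $(z,b)$ by at most one.*

*(b) Suppose $B$ is even about every point of a grid of step $v$. Its cost on an interval of length $l\ge v$ exceeds its largest cost on a grid cell by at most $\log(l/v)+3$.*

*(c) A function whose switches form an arithmetic progression of even length at most $2^\delta$ has cost at most $\delta$ on $\mathbb R$.*

*(d) Let $U$ be a pattern on a bounded interval that is symmetric about its midpoint, and let $\bar U$ be its complement. Suppose a function begins, on the left, with a string of blocks $U,\bar U$ in which both occur. Then prepending either block raises its cost by at most one.*

*Proof.* For (a), precompose the chain with $x\mapsto z+|x-z|$ and absorb the added constant into the next offset or the threshold.

For (b), cover the interval by $2^r$ consecutive cells with $r=\lceil\log(3l/v)\rceil$, and apply (a) $r$ times.

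For (c), start with the rightmost switch, at cost zero. Reflect about midpoints between switches, doubling their number each time except possibly the last. This produces the right half of the progression in at most $\delta-1$ steps. One reflection about the center completes it.

For (d), the function begins with $\bar U^iU$ for some $i\ge0$. The string $U\bar U^iU$ is symmetric, so (a) applied at its center prepends $U$. The other case is the same. ∎

For $0<w\le1$, define *regions* $J_q=[qw,(q+1)w)$, $q\in\mathbb Z$, and put
$$p_q=\sup_{J_q}f\cdot\sup_{J_q}(\psi')^2,\qquad P_w=w\sum_qp_q^{1/3}.$$
By dominated convergence, $P_w^3/12\to K$ as $w\to0$.

Suppose $J_q$ is split into intervals of length $h/n_q$, where $n_q=\lceil\Lambda p_q^{1/3}\rceil$. Reconstruct each interval by the value of $\psi$ at its midpoint. The contribution to the excess distortion from any collection of regions is then at most
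$$\sum_q\frac{wp_qh^2}{12n_q^2}\le\frac{h^2P_w}{12\Lambda^2}. \tag{9}$$

*Construction.* Fix $w$ and $\Lambda\ge2$, and put $L=\log\Lambda$. Only finitely many $n_q$ exceed one. The step $h$ will be chosen so that $w/h$ is an even integer and $1\le1/h\le k2^\delta$. Let $j^*$ be the least integer with $2^{j^*}h\ge k$, so that $j^*\le\delta+2\log k+1$. We use binary functions with the following switch sets.

1. The two points $0$ and $2^{j^*}h$.
2. For each $1\le j\le j^*$, the midpoints of those intervals $(i2^jh,(i+1)2^jh)$, $i\in\mathbb Z$, that meet $[-L-j,L+j]$. There are at most $2(L+j)/(2^jh)+2$ of them.
3. For each $q$ and $1\le i<n_q$, the $w/h$ points of $h(\mathbb Z+i/n_q)$ in $J_q$.

Each set is an arithmetic progression of even length. By Lemma 2(c), a function of this kind with $N$ switches is, up to complement, a sum modulo two of $\lceil N/2^\delta\rceil\le(N-2)/2^\delta+1$ tracks of depth at most $\delta$. The total number of tracks is therefore at most
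$$\delta+C_{w,\Lambda}\log k+\frac{\Lambda P_w+2L+4}{h2^\delta}.$$
Since $(k-\delta)/\log k\to\infty$, this is at most $k$ for an admissible $h$ with
$$\frac1h=(1-o(1))\frac{(k-\delta)2^\delta}{\Lambda P_w+2L+4}.$$

*Reconstruction.* Suppose $|x|<2^{j^*}h$. The first function gives the sign of $x$. For $j=j^*,\dots,1$, the $j$th function of the second kind bisects the current interval of length $2^jh$, provided that this interval meets $[-L-j,L+j]$.

If it does not, the decoder stops and outputs the value of $\psi$ at the midpoint. In that case $|x|>L+j$. Since $\Pr(|X|>y)\le C8^{-y}$, all stops together contribute at most
$$Ch^2\sum_{j\ge1}4^j8^{-L-j}=Ch^2\Lambda^{-3}.$$

If there is no stop, the decoder knows the cell of length $h$ containing $x$. The functions of the third kind identify one of its $n_q$ equal parts, and (9) applies.

Assign $\psi(0)$ to unused output words. All reconstructions then lie in $\psi([-2k,2k])$, so inputs with $|x|\ge k$ contribute $o(4^{-k})$. As $(k-\delta)2^\delta\le2^k$, we obtain
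$$\limsup\ (k-\delta)^24^\delta D(k,\delta)\le(\Lambda P_w+2\log\Lambda+4)^2\Big(\frac{P_w}{12\Lambda^2}+\frac C{\Lambda^3}\Big).$$
Let $\Lambda\to\infty$ and then $w\to0$. ∎

## Appendix D. Proof of Proposition 3

*Parameters.* Fix $w$ with $P_w^3/12<(1+\epsilon)K$, and let $k$ be large. Choose a multiple $R$ of $w$ such that
$$R\le Ck^{1/\alpha},\qquad\mathbb E[X^2;|X|>R]=o(4^{-k}). \tag{10}$$
Only the $2R/w=o(k)$ regions in $[-R,R)$ are used. Put
$$m=\lfloor\log(k/20)\rfloor,\qquad n=k-m,\qquad h=w2^{-n},\qquad\Lambda=\frac{w(2^m-2R/w)}{P_w}.$$

With $n_q=\lceil\Lambda p_q^{1/3}\rceil$ we have $\sum_qn_q\le2^m$. We can therefore choose distinct vectors $v(q,i)\in\mathbb F_2^m$ for all pairs $(q,i)$ with $0\le i<n_q$.

Let $\gamma=\sum_q(n_q-1)\le k/20$ and $\mathcal J=\{n-1,n-3,\dots,n-2\gamma+1\}$. For large $k$ we have $n-2\gamma\ge k/2$. Assign to each pair $(q,i)$ with $1\le i<n_q$ its own index $j(q,i)\in\mathcal J$, in such a way that $j(q,i)$ decreases in $i$ for fixed $q$. Define
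$$H_{j(q,i)}=v(q,i)\oplus v(q,i-1).$$

A *cell* is now an interval between consecutive multiples of $h$. The functions
$$r_j(x)=\lfloor x/(2^jh)\rfloor\bmod2,\qquad0\le j<n,$$
are the binary digits of the position of the cell of $x$ within its region.

For $j\in\mathcal J$, put $F_j=r_j\oplus r_0$. This function switches exactly at the multiples of $h$ that are not multiples of $2^jh$. It is even about every multiple of $2^jh$, since reflection there complements both $r_j$ and $r_0$. In particular, it is even about the endpoints and the center $z_q$ of every region.

*Construction.* On $[-R,R]$ we implement the following $n+m=k$ functions.

1. The digits $r_j$ with $j\notin\mathcal J$.
2. For each $j=j(q,i)\in\mathcal J$, with $\theta=1-i/n_q$, the function
$$B_j(x)=\begin{cases}F_j\big(x+\theta h\operatorname{sign}(x-z_q)\big),&x\in J_q,\\ F_j(x),&x\notin J_q.\end{cases}$$
3. The $m$ coordinates of
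$$\Pi(x)=v(q,0)\oplus\bigoplus_{j\in\mathcal J}\big(r_j(x)\oplus r_{j-1}(x)\big)H_j,\qquad x\in J_q .$$

*Depth of the first two kinds.* Each $r_j$ is even about the midpoints between its switches. By Lemma 2(b), its cost on $[-R,R]$ is at most $\log(2R/h)+3$.

Between consecutive multiples of $2^jh$, the function $F_j$ equals $r_0$ or its complement. Two applications of Lemma 2(b) bound its cost on any interval of length $2R$ by $\log(2R/h)+6$.

Put $\rho=(w-\theta h)/2$ and $T(x)=z_q+\rho+\big||x-z_q|-\rho\big|$. We claim that $B_j=F_j\circ T$. Write $y=|x-z_q|$. By symmetry about $z_q$, the value $B_j(x)$ equals $F_j(z_q+y+\theta h)$ for $y<w/2$, and $F_j(z_q+y)$ for $y>w/2$. There are three cases.

- If $y>w/2$, then $T(x)=z_q+y$.
- If $\rho\le y<w/2$, then $T(x)=z_q+y$. Both this point and $z_q+y+\theta h$ lie at distance less than $h$ from $z_q+w/2$, and $F_j$ is constant on that neighborhood.
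- If $y<\rho$, then $T(x)$ is the mirror image of $z_q+y+\theta h$ about $z_q+w/2$.

This proves the claim. The map $T$ is 1-Lipschitz and uses two detectors, so $B_j$ has cost at most $\log(2R/h)+8$ on $[-R,R]$.

*Depth of the third kind.* As the base-four digit $2r_j+r_{j-1}$ runs through $0,1,2,3$, the bit $r_j\oplus r_{j-1}$ runs through $0,1,1,0$. On every region, a given coordinate of $\Pi$ is therefore a fixed pattern $U_\gamma$ or its complement. Here $U_0$ is a constant block of length $2^{n-2\gamma}h$, and $U_{i+1}$ is either $U_iU_iU_iU_i$ or $U_i\bar U_i\bar U_iU_i$. Every $U_i$ is symmetric.

Start from $U_0\bar U_0$, which has cost zero. By Lemma 2(d), a function beginning with $U_i\bar U_i$ can be extended, with eight detectors, to one beginning with $U_{i+1}\bar U_{i+1}$. After $\gamma$ rounds, prepend the required $2R/w$ blocks $U_\gamma$ or $\bar U_\gamma$, and translate so that they occupy $[-R,R]$. The cost is at most $8\gamma+2R/w\le k/2$.

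Thus, for large $k$, every track has depth at most
$$\log(2R/h)+8\le k-\beta\log k+C_\epsilon .$$

*Reconstruction.* Let $x\in J_q$, and put $e_j=B_j(x)\oplus F_j(x)$ for $j\in\mathcal J$. This bit vanishes unless $j$ is assigned to region $q$. Split the cell of $x$ into $n_q$ equal parts, numbered from $0$ starting at the end nearer to $z_q$. Let $x$ lie in part $i$.

The shift in $B_{j(q,i')}$ carries $x$ across the far end of its cell exactly when $i'\le i$. Such a crossing changes $F_j$ unless that end is a multiple of $2^jh$. Since $j(q,i')$ decreases in $i'$, there is an $i^*$ with $0\le i^*\le i$ such that
$$e_{j(q,i')}=1\iff1\le i'\le i^*.$$
Call the cell *exceptional* if its far end is a multiple of $2^{n-2\gamma}h$. For every other cell, $i^*=i$.

The decoder receives $r_0$ and all $r_{j-1}$, $j\in\mathcal J$, since these are functions of the first kind. It computes the syndrome
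$$\Pi\oplus\bigoplus_{j\in\mathcal J}(B_j\oplus r_0\oplus r_{j-1})H_j=v(q,0)\oplus\bigoplus_{j\in\mathcal J}e_jH_j=v(q,i^*).$$
The vectors $v(\cdot,\cdot)$ are distinct, so this reveals $q$ and $i^*$, and hence every $e_j$. The decoder then recovers $r_j=B_j\oplus r_0\oplus e_j$ for $j\in\mathcal J$, and so knows the cell of $x$. It outputs the value of $\psi$ at the midpoint of part $i^*$ of that cell. Unused words are assigned $\psi(0)$.

*Distortion.* By (10), inputs outside $[-R,R]$ contribute $o(4^{-k})$. Exceptional cells have total length at most $4R2^{-k/2}$, and the error on them is at most $Ch\le Ck2^{-k}$. They also contribute $o(4^{-k})$. For all other inputs (9) applies. Since $h/\Lambda=(1+o(1))P_w2^{-k}$, the total excess distortion is at most
$$(1+o(1))\frac{P_w^3}{12}4^{-k}\le(1+\epsilon)K4^{-k}$$
for large $k$. ∎

## Appendix E. Proofs of Theorem 1 and Corollary 1

*Proof of Converse:* By (1), $D(k,\delta)\ge\mathcal E_{\mathbb R}(2^k)\ge c4^{-k}$, and $\mathcal E_{\mathbb R}(2^k)\sim K4^{-k}$. This gives the lower bound in (iii), and the lower bound in (i) when $\delta\ge k$.

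Let $\delta<k$ and $I=[-L,L]$. By Proposition 1, a regular system either has excess distortion above $4^{-\delta}$, or has at most
$$N=1+\big\lfloor\big((1+\epsilon)(k-\delta)+C_{L,\epsilon}k^\beta\big)2^\delta\big\rfloor$$
reconstruction values on $I$. Hence $D(k,\delta)\ge\min\{4^{-\delta},\mathcal E_I(N)\}$.

Taking $L=\epsilon=1$ completes the lower bound in (i). Under the hypothesis of (ii), equation (1) gives
$$\liminf\ (k-\delta)^24^\delta D(k,\delta)\ge\frac1{12(1+\epsilon)^2}\Big(\int_{-L}^Lp^{1/3}\Big)^3.$$
Let $\epsilon\to0$ and $L\to\infty$.

*Proof of Achievability:* Propositions 2 and 3 give the upper bounds in (ii) and (iii). For (i), bounded values of $k$ are covered by $D\le\operatorname{Var}\psi(X)$ and $\Gamma^*\le2^k$. Let $k$ be large.

If $k-\delta\ge k^\beta$, then $\Gamma^*\le2(k-\delta)2^\delta$. Proposition 2 applies along every sequence in this range, and so gives a uniform bound.

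Otherwise $\delta\ge k/2$. Use only $k'=\min\{k,\lfloor\delta+\beta\log k\rfloor-C'\}$ ADCs, where $C'$ is a sufficiently large integer constant. Then $k'\ge k/2$, and $(k',\delta)$ satisfies the hypothesis of Proposition 3 with $\epsilon=1$. Thus $D(k,\delta)\le2K4^{-k'}$. Since $2^{k'}\ge c\Gamma^*$, part (i) follows.

*Proof of (iv):* Sufficiency follows from Proposition 3 and (1). For necessity, put $u=(k-\delta)_+$. By (i), the required distortion forces $(u+k^\beta)2^{-u}\ge c_\epsilon$. Hence $u\le\beta\log k+O_\epsilon(1)$. ∎

*Proof of Corollary 1:* Fix $w$, take $R$ as in (10), and put $\Lambda=w(k-2R/w)/P_w$. The numbers $n_q=\lceil\Lambda p_q^{1/3}\rceil$ for the regions in $[-R,R)$ sum to at most $k$.

Place $n_q2^\delta$ thresholds in $J_q$, with spacing $w/(n_q2^\delta)$, starting at its left endpoint. They split into $n_q$ arithmetic progressions of length $2^\delta$, each of which is fully symmetric. Place any remaining progressions beyond $R$. By (9) with $h=w2^{-\delta}$, and by (10),
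$$D_{\rm sym}\le(1+o(1))\frac{P_w^3}{12(k2^\delta)^2}+o(4^{-k}).$$
Since $k2^\delta\le2^k$ and $w$ is arbitrary, $D_{\rm sym}\le(1+o(1))K/(k2^\delta)^2$.

The first claim now follows from Theorem 1(ii). The second follows from Theorem 1(i), because $\Gamma^*=O(k^\beta2^\delta)$ at $\delta=\lfloor k-\log k\rfloor$. ∎
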